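# How many bids does the general auction for optimal transport need?

Claude

*Autonomous unpublished manuscript*

**Summary.** The general auction of Walsh and Dieci solves transport problems with real weights and real costs, and is known to terminate. We ask how many bids it needs, and which of the two kinds of real data it pays for. Under suitable tie-breaking, the number of bids has a bound that does not involve the weights. This bound is polynomial when the costs are multiples of the step size, and it fails without the Hungry Cannibal rule. For arbitrary costs there is no polynomial bound. We construct problems of size polynomial in $n$ that need $2^n$ bids and involve no ties, both for simultaneous and for sequential bidding. In the sequential case, the step size is one fifth of the cost range. Rounding the costs removes the blow-up and at most doubles the error bound.

## 1 Introduction

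The auction method for an $N\times N$ assignment problem has a simple complexity bound. Each bid raises a price by at least the step size $\varepsilon$, so there are $O(N(1+C/\varepsilon))$ bids, where $C$ is the cost range. The costs need not be integers [10, Theorem 22].

Walsh and Dieci [12] extended the method to real-valued weights. In their *general auction*, each source keeps a list of claims, and its price is that of its cheapest claim. A bid may now move an arbitrarily small quantity, and may raise the price by an arbitrarily small amount or not at all. They prove termination and bound the error, but give no worst-case bound on the number of bids.

One might expect the weights to be the obstacle, since a tiny unsatisfied demand could circulate for a very long time. We show that neither the weights nor the costs are an obstacle alone, but that together they are. For $M$ sinks and $N$ sources, our results are as follows.

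- With two tie-breaking rules, the number of bids is bounded independently of the weights, for every order of bidding (Theorems 1 and 2). The reason is the Hungry Cannibal rule, which was introduced in [12] as an optional speed-up.
- If the costs are multiples of $\varepsilon$, there are $O(MN^2(1+C/\varepsilon))$ bids in any order, and $O(MN(1+C/\varepsilon))$ in a suitable order (Corollary 1).
- For general costs, simultaneous bidding can take $2^{\Omega(N)}$ iterations with $M=O(N^2)$ and $C/\varepsilon=O(N)$ (Theorem 3).
- Sequential bidding can take $2^{\Omega((M+N)^{1/4})}$ bids with $C/\varepsilon=5$ (Theorem 4).

The lower bounds hold however ties are broken, because no ties occur.

## 2 Background

Bertsekas and Castañón [1] treat integer weights by splitting them into units, and later placed this method in a general framework for network flows [2]. For integer weights of total $L$, the unit-by-unit argument also bounds the iterations of the general auction, by $O(L(1+C/\varepsilon))$. That bound is exponential in the length of the data, and has no analogue for real weights.

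Bounds independent of the weights are classical for $\varepsilon$-relaxation and push-relabel methods [3, 7]. They rest on the acyclicity of a graph of admissible arcs, and Lemma 2 adapts that idea. Those methods raise prices in steps of at least $\varepsilon$, so they do not meet the phenomenon behind our lower bounds.

The closest analogue of claim lists that we know is the Gale–Shapley algorithm for stable allocations. It terminates on real data but can take exponential time [6]. For a matching auction of Assadi, Liu and Tarjan, an instance needing $\Omega(1/\varepsilon^2)$ rounds was recently found [8]. We know of no earlier superpolynomial lower bound, in terms of the dimensions and $C/\varepsilon$, for the general auction.

Our subject is the behavior of this particular method. Other algorithms approximate $N\times N$ transport problems in time $\tilde O(N^2C/\varepsilon)$ [4, 11] or less [5], and a push-relabel approximation is given in [9]. We do not improve those running times.

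### 2.1 Transport problem

There are $M$ sinks, or *bidders*, with demands $d_i>0$, and $N\ge2$ sources, or *lots*, with supplies $s_j>0$. Both sets of weights sum to $L$. Every pair $(i,j)$ is an arc with a real cost $c_{ij}$. Following [12], we maximize $\sum c_{ij}f_{ij}$ over complete transport plans. Adding a constant to all costs does not affect the auction, so we do not require them to be negative.

Fix a step size $\varepsilon>0$, and put
$$C=\max c_{ij}-\min c_{ij},\qquad K=3+\lfloor 3C/\varepsilon\rfloor .$$
Let $V\le MN$ be the number of distinct costs.

### 2.2 General auction

A *claim* on a lot has an owner, a price and a quantity. The *price* $p_j$ of lot $j$ is the least price of a claim on it, or $0$ if it has no claims. Other initial prices can be absorbed into the costs. The *value* of lot $j$ to bidder $i$ is $c_{ij}-p_j$; it is called the expense in [12]. The *deficit* $D_i$ is $d_i$ minus the total quantity of the claims of $i$.

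In each iteration, a nonempty set of bidders with positive deficit is chosen. Using the prices at the start of the iteration, each chosen bidder $i$ finds a lot $j$ of greatest value, and the greatest value $w_i$ among the other lots. It bids on $j$ for the quantity $\min\{D_i,s_j\}$, at the price
$$\pi=c_{ij}-w_i+\varepsilon. \tag{1}$$

The bids are then handled one at a time. A bid first takes unclaimed supply. It takes the amount still missing from claims of price at most $\pi$, cheapest first, as described in [12, Section 3.1]. The owners of those claims are *outbid*. If the bid meets a claim of its own bidder, the *Hungry Cannibal (HC) rule* applies: the whole claim is absorbed, and does not count toward the quantity sought. Everything collected becomes one claim at price $\pi$. The auction stops when all deficits are zero.

Write $p_j^\tau$ for the price at the start of iteration $\tau$. A bid on $j$ in that iteration satisfies
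$$\pi\ge p_j^\tau+\varepsilon, \tag{2}$$
so $p_j^\tau$ is nondecreasing in $\tau$ [12, Theorem 1]. Claimed supply remains claimed. The final plan is within $L\varepsilon$ of optimal [12, Section 4.2].

### 2.3 Ties

Two kinds of ties are left open in [12]. For the upper bounds we resolve them as follows.

**(T1)** Claims with the same owner, lot and price count as one claim. Claims of equal price are taken in the order of their owners' indices. The claim that would be taken first is the *head* of the lot.

**(T2)** In iteration $\tau$, let
$$\sigma_j=\min\{\rho: p_j^\rho>p_j^\tau-\varepsilon\}.$$
Call $j$ *senior* to $k$, written $j\prec k$, if $(\sigma_j,j)$ precedes $(\sigma_k,k)$ lexicographically. Among lots of greatest value, a bidder chooses the most senior.

The order $\prec$ changes only when a price changes. If all prices are multiples of $\varepsilon$, (T2) selects the lot whose price has stood longest.

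A run *meets no ties* if each bidder's best lot is unique whenever it bids, and no claim is reduced while another bidder has a claim of the same price on that lot.

## 3 Mathematical results

### 3.1 Upper bounds for the general auction

Throughout this section, (T1) and (T2) are in force. The choice of bidders and the order of handling bids are arbitrary unless specified.

#### 3.1.1 General auction prices are bounded

**Lemma 1.** *At the start of every iteration, all prices are at most $3(C+\varepsilon)$.*

*Proof.* By (1), a bid on $j$ has price at most $p_k+C+\varepsilon$ for every $k\ne j$.

Fix an iteration $\tau$. Some deficit is positive, so some lot $k$ has unclaimed supply. No claim on $k$ has ever been reduced. If $k$ has no claims, then $p_k^\tau=0$.

Otherwise, let $\rho$ be the first iteration in which $k$ received a bid. Until then its price was zero, so $p_l^\rho\le C+\varepsilon$ for all $l\neq k$. The first claim on $k$ therefore has price at most $2(C+\varepsilon)$, and it is still present.

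In both cases $p_k^\tau\le2(C+\varepsilon)$. Hence every earlier bid on another lot had price at most $3(C+\varepsilon)$. ∎

#### 3.1.2 Outbid bidders move to senior lots

**Lemma 2.** *Suppose that, at the start of iteration $\tau$, bidder $i$ has a claim on $j$ at price $p_j^\tau$. If $i$ would choose lot $k$, then $k=j$ or $k\prec j$.*

*Proof.* Let $k\ne j$. If $j$ and $k$ have equal value, the conclusion is (T2). So assume
$$c_{ik}-p_k^\tau>c_{ij}-p_j^\tau .$$
Let $\rho$ be an iteration in which $i$ bid the price $p_j^\tau$ on $j$. By (2), $p_j^\rho\le p_j^\tau-\varepsilon$, so $\rho<\sigma_j$. By (1),
$$c_{ij}-p_j^\tau\ge c_{ik}-p_k^\rho-\varepsilon .$$
The two displayed inequalities give $p_k^\rho>p_k^\tau-\varepsilon$. Thus $\sigma_k\le\rho<\sigma_j$. ∎

#### 3.1.3 Few prices imply few bids

Let $R$ be the number of distinct pairs $(j,p_j^\tau)$ that occur in a run. By *junior-first order* we mean that one bidder bids in each iteration, namely an unsatisfied bidder whose chosen lot is last in the order $\prec$.

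**Theorem 1.** *A run has at most $4MNR$ bids. In junior-first order, it has at most $4MR$ bids.*

*Proof.* An *epoch* is a maximal sequence of consecutive iterations with the same starting prices. There are at most $R$ epochs. Within an epoch, the order $\prec$ and each bidder's chosen lot are fixed.

Call an iteration *steady* if it is not the last of its epoch. The other iterations contain at most $MR$ bids in total.

In a steady iteration, each lot $j$ that receives a bid retains a claim at price $p_j$. By (2), no claim at that price is created. This has three consequences.

- Only claims at price $p_j$ are reduced, and a head remains the head until it is deleted.
- Each bid is for the bidder's whole deficit and is filled completely. A bid for the whole supply, or an unfilled bid, would remove every claim at price $p_j$.
- Each bid deletes some claims and partly reduces at most one further claim, which is then the head.

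A claim deleted in a steady iteration is identified by its owner and a pair $(j,p_j)$. It can never reappear, by (2). So there are at most $MR$ such deletions.

Consider a bid $\beta$ by bidder $i$ in a steady iteration $\tau$. It is of *type I* if it is the first bid by $i$ in the epoch. There are at most $MR$ bids of type I.

Otherwise, let $\tau'$ be the iteration of the previous bid by $i$. The bid is of *type II* if a claim of $i$ is deleted in one of the iterations $\tau',\dots,\tau$. Each deletion accounts for at most two such bids, so there are at most $2MR$ of them.

The remaining bids are of *type III*. The bid in iteration $\tau'$ covered the deficit that $i$ had at the start of that iteration. So some bid $\beta'$, in one of the iterations $\tau',\dots,\tau-1$, partly reduced a claim of $i$ on some lot $j$. Choose one such $\beta'$ as the *parent* of $\beta$.

When $\beta$ is handled, that claim is still the head of $j$, and $j$ has no unclaimed supply. If $\beta$ were a bid on $j$, the HC rule would delete the claim, and $\beta$ would be of type II. By Lemma 2, $\beta$ is therefore a bid on a lot strictly senior to $j$.

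A bid is the parent of at most one bid, namely the next bid of the bidder whose claim it partly reduces. Hence the steady bids form chains, each starting with a bid of type I or II and having length at most $N$. The total number of bids is at most $3MNR+MR\le 4MNR$.

Now assume junior-first order. After a steady bid on $j$, every unsatisfied bidder chooses $j$ or a lot senior to it. This holds for the newly outbid bidders by Lemma 2, and for the others by the choice of bidder. So successive bids in an epoch never move to a less senior lot.

For a bid of type III, the previous bid by $i$ was on a lot senior to $j$, and was followed by $\beta'$ on $j$. This is impossible. There are thus at most $3MR+MR$ bids. ∎

#### 3.1.4 The bound does not involve the weights

**Theorem 2.** *For all weights, $R\le N(2NK+1)^{V+1}$. Hence the general auction terminates after at most*
$$4MN^2(2NK+1)^{V+1}$$
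*bids.*

*Proof.* By (1) and (2), each nonzero price satisfies
$$p_j^\tau=c_{ij}-c_{ik}+p_k^\rho+\varepsilon,\qquad p_j^\tau\ge p_j^\rho+\varepsilon,$$
for some $i$, $k$ and $\rho<\tau$. Expand $p_k^\rho$ in the same way, and continue until a zero price is reached, after $\ell$ steps.

The expanded prices lie in $[\varepsilon,3(C+\varepsilon)]$ by Lemma 1. The times decrease along this sequence, so whenever a lot recurs, its price has dropped by at least $\varepsilon$. Each lot therefore occurs at most $K$ times among the expanded prices, and $\ell\le NK$.

Thus $p_j^\tau$ equals $\ell\varepsilon$ plus an integer combination of the $V$ distinct costs, with coefficients in $[-NK,NK]$. There are at most $(2NK+1)^{V+1}$ such numbers. Now apply Theorem 1. ∎

In particular, the bound is polynomial in $M$, $N$ and $C/\varepsilon$ when $V$ is fixed. The real-valued experiments of [12, Section 5.3] are of this kind, with $V\le20$.

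#### 3.1.5 Rounded costs give a polynomial bound

**Corollary 1.** *Replace each cost by $\varepsilon\lfloor c_{ij}/\varepsilon\rfloor$. For all real weights, the general auction then makes at most $4MN^2(K+4)$ bids, and at most $4MN(K+4)$ in junior-first order. The resulting plan is within $2L\varepsilon$ of optimal for the original costs.*

*Proof.* The rounded costs have range at most $C+\varepsilon$. By (1) and Lemma 1, all prices are multiples of $\varepsilon$ between $0$ and $(K+3)\varepsilon$. Hence $R\le N(K+4)$, and Theorem 1 applies.

Rounding lowers the objective of every complete plan by an amount between $0$ and $L\varepsilon$. The auction contributes a further error of at most $L\varepsilon$. ∎

### 3.2 Simultaneous bidding can take exponential time

By Theorem 1, a long run needs many distinct prices. In the first construction, two bidders repeatedly cut each other's claims in two. Their second-best lot supplies a new price for each piece.

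**Theorem 3.** *Suppose all unsatisfied bidders bid in every iteration. Suppose the bids on a lot are handled in the order in which their bidders were first outbid during the preceding iteration, and in index order in the first iteration. For every $n\ge1$ there is a problem with*
$$N=2n+1,\qquad M=O(n^2),\qquad C/\varepsilon=6n+2,\qquad V\le2n+4$$
*on which the general auction takes $2^n+1$ iterations and meets no ties.*

*Proof.* Put $\varepsilon=1$, $H=3n+1$ and $h_t=2^{n-t+1}$. The lots are $X_0,\dots,X_n$ and $Z_1,\dots,Z_n$. Lot $X_0$ has supply $1$. A bidder of demand $1$ has cost $0$ on it.

For each $j=1,\dots,n$, add bidders $a_j,b_j,z_{j1},\dots,z_{jj}$, in this order, with the following data. All unspecified costs are $-2H$.

| Bidder | Demand | Cost on $X_j$ | Other costs |
|---|---|---|---|
| $a_j$ | $2h_1$ | $0$ | $-2+2^{-t}$ on $X_t$ for $0\le t<j$; $-H$ on $Z_j$ |
| $b_j$ | $2h_1$ | $0$ | $-2$ on $X_t$ for $0\le t<j$; $-H$ on $Z_j$ |
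| $z_{jt}$ | $\frac32h_t$ if $t<j$; $2h_j$ if $t=j$ | $0$ | $-3t$ on $Z_t$ |

The demands of $z_{j1},\dots,z_{jj}$ sum to $3h_1-h_j$. Give $X_j$ the supply $4h_1-h_j$. Give $Z_t$ the supply $h_t$ plus the demands of all $z_{jt}$ with $j\ge t$. The problem is balanced.

In the first iteration, $X_0$ is taken at price $2H+1$. On $X_j$, the bidders $a_j$, $b_j$ and $z_{jt}$ bid $2$, $3$ and $3t+1$. Afterwards $a_j$ holds nothing, $b_j$ holds $h_1$, and each $z_{jt}$ is satisfied. Bidder $a_j$ was outbid before $b_j$.

Divide the following iterations into stages $t=1,\dots,n$, where stage $t$ has $2^{t-1}$ iterations. Put
$$r_{t,m}=3t-1+m2^{1-t},\qquad 1\le m\le2^{t-1}.$$
We claim that the following hold at the start of iteration $m$ of stage $t$. Here $h=h_t$, and (b)–(d) refer to every $j\ge t$.

**(a)** The lots $X_0,\dots,X_{t-1}$ have price at least $H+1$, and $Z_t,\dots,Z_n$ have price $0$.

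**(b)** The claims on $X_j$ cheaper than that of $z_{jt}$ have prices $r_{t,m},\dots,r_{t,2^{t-1}}$. Their owners alternate between $a_j$ and $b_j$, ending with $b_j$.

**(c)** If $h$ is added to the first of these claims, then the last has size $2h$ and all others have size at least $4h$.

**(d)** The owner of the first claim has deficit $h$. Its partner has deficit $2h$ and is handled first.

These statements hold for $t=m=1$. Assume they hold at $(t,m)$, and write $r=r_{t,m}$.

Both $a_j$ and $b_j$ choose $X_j$, whose value is $-r>-H$. If $j>t$, their second-best value is attained at $X_t$, because $-2-r>-H$. They therefore bid
$$r+3-2^{-t}=r_{t+1,2m-1}\qquad\text{and}\qquad r+3=r_{t+1,2m},$$
respectively. If $j=t$, their second-best lot is $Z_t$, and both bid $H+1$. All these bids exceed the price $3t+1$ of the claim of $z_{jt}$.

Suppose $m<2^{t-1}$. The first claim has size at least $3h$, and the partner takes $2h$ from it. The owner then absorbs the remainder by the HC rule, and takes $h$ from the next claim. Both new claims have size at least $2h=4h_{t+1}$. The two bidders have exchanged roles, and (a)–(d) hold at $(t,m+1)$.

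Suppose $m=2^{t-1}$. The first claim belongs to $b_j$ and has size $h$. Bidder $a_j$ takes it, together with $h$ from $z_{jt}$, and so makes a claim of size $2h=4h_{t+1}$.

If $j>t$, then $b_j$ takes the remaining $h/2$ from $z_{jt}$. It also takes $h/2=h_{t+1}$ from the claim of $a_j$ at price $r_{t+1,1}$. Its new claim has size $h=2h_{t+1}$. Now $b_j$, which was outbid first, has deficit $2h_{t+1}$, and $a_j$ has deficit $h_{t+1}$. Thus (b)–(d) hold at $(t+1,1)$.

If $j=t$, then $b_t$ takes the remaining $h$ from $z_{tt}$. The price of $X_t$ becomes $H+1$, which gives (a) at $(t+1,1)$. In the next iteration, $Z_t$ is the unique best lot of $b_t$ and of each $z_{jt}$. Their bids fill it exactly. These bidders and $a_t$ are never outbid again.

The run therefore has $1+(2^n-1)+1$ iterations. Every chosen lot was uniquely best, and every reduced claim was alone at its price. ∎

### 3.3 Sequential bidding can take exponential time

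The preceding construction uses bids computed before other bids are handled. It also uses a growing ratio $C/\varepsilon$. Neither feature is necessary.

**Theorem 4.** *Suppose that in each iteration only the unsatisfied bidder of least index bids. For every $n\ge1$ there is a problem with*
$$M,N=O(n^4),\qquad C/\varepsilon=5,\qquad V\le n+8$$
*on which the general auction makes more than $2^n$ bids and meets no ties.*

The idea is to use claim lists as splitters. A bid that outbids two owners turns into two bids, so a chain of suitable lists turns one bid into exponentially many. A small shift lets these bids build a list twice as fine as any list in the chain.

*Proof.* We describe the problem, and then follow the run.

**Partitions.** Put $S=2^{n+1}$, $\varphi_t=2^{n-t}$ and $u_t=S-\varphi_t$. Then $u_t=u_{t-1}+\varphi_t$.

For $0\le k\le t\le n$, we define a partition $\mathcal P^t_k$ of $[0,u_t)$ into $2^k$ half-open intervals, whose endpoints are multiples of $\varphi_t$. The intervals are labelled $a$ and $b$ alternately, ending with $b$. Start with the single interval of $\mathcal P^0_0$.

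- For $k<t$, obtain $\mathcal P^t_k$ from $\mathcal P^{t-1}_k$ by adding $\varphi_t$ to every nonzero endpoint. Write $I'$ for the image of $I$.
- Obtain $\mathcal P^t_t$ from $\mathcal P^t_{t-1}$ by cutting each $I'$ in two. The cut is at distance $\varphi_t$ from the right end if $I$ is labelled $a$, and from the left end otherwise.

Both parts of a cut interval are nonempty, since $|I'|\ge2\varphi_t$. For every $k\ge1$, the partition $\mathcal P^t_k$ cuts each interval of $\mathcal P^t_{k-1}$ into an $a$-interval followed by a $b$-interval.

**Waves and cells.** A *wave* is a pair of integers $(t,x)$ with $0\le t\le n$ and $2nt\le x\le2n^2$. Its *cells* are the triples $(t,x,k)$ with $1\le k\le m$, where $m=2n-t$. There are $O(n^4)$ cells.

If $t\ge1$, the wave has the *input cells*
$$\mu_k=(t-1,x-k,k),\qquad 1\le k\le m+1.$$
These cells exist, and each cell is an input of at most one wave. For $k\le m$, we call $(t,x,k)$ the *successor* of $\mu_k$.

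**Lots and bidders.** Each cell $\lambda=(t,x,k)$ has a lot $X_\lambda$ of supply $S$, a *pair* of bidders $a_\lambda,b_\lambda$ of demand $2^n$ each, and a *carrier* $z_\lambda$. The carrier has demand $S$, except that its demand is $S-\varphi_t$ when $t\ge1$ and $k=m$.

If $t\ge1$, each member of the pair has its own *home* lot of supply $2^n$. We call $X_{\mu_{m+1}}$ the *reference lot* of the wave.

There is one further lot $Z$. The *exit* of $a_\lambda$ is the home of the $a$-bidder of the successor of $\lambda$, or $Z$ if there is no successor. The exit of $b_\lambda$ is defined likewise.

Each wave with $t\ge1$ has three *triggers*, with demands $u_t,\varphi_t,\varphi_t$. The first two have target $X_{\mu_1}$, and the third has the reference lot as its target.

Finally, there is a bidder $z_*$ of demand $1$. The supply of $Z$ is the total demand of $z_*$, the carriers with $t=0$, and the pairs of all cells whose lots are reference lots. The run will end with every bidder satisfied and every lot full, so the problem is balanced.

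**Costs.** Put $\varepsilon=4$. All unspecified costs are $-10$, so $C=20$.

| Bidder | Costs |
|---|---|
| $a_\lambda$, $t\ge1$ | $0$ on its home; $4$ on $X_\lambda$; $8$ on the reference lot; $-1$ on its exit |
| $b_\lambda$, $t\ge1$ | $0$ on its home; $4$ on $X_\lambda$; $8-2^{-t}$ on the reference lot; $-1$ on its exit |
| $z_\lambda$, $t\ge1$ | $0$ on $X_\lambda$; $10$ on $X_{\mu_{k+1}}$ |
| $a_\lambda$, $t=0$ | $2$ on $X_\lambda$; $-1$ on its exit |
| $b_\lambda$, $t=0$ | $1$ on $X_\lambda$; $-1$ on its exit |
| $z_\lambda$, $t=0$ | $0$ on $X_\lambda$; $4$ on $Z$ |
| trigger | $10$ on its target |
| $z_*$ | $0$ on $Z$; $-1$ on every other lot |

**Indices.** Bidder $z_*$ comes first. Then comes one *block* of bidders for each wave $(t,x)$, in lexicographic order. A block has two parts.

1. For each successor $\lambda$ of a cell of the wave, list $z_\lambda,a_\lambda,b_\lambda$.
2. If $t=0$, list $z_\lambda,a_\lambda,b_\lambda$ for each cell $\lambda$ of the wave. If $t\ge1$, list the three triggers.

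Each bidder is listed once. It makes its first bid only when all earlier bidders are satisfied. The first bid of the run sets the price of $Z$ to $5$. All later bids on $Z$ will fit into its unclaimed supply, so this price never changes.

**Induction claim.** Call a cell $\lambda=(t,x,k)$ *loaded* if $X_\lambda$ is held entirely by its pair, in the following way. Lay the claims along $[0,S)$ in order of increasing price.

- They are the intervals of $\mathcal P^t_{\min\{k,t\}}$, owned according to their labels, followed by a claim $[u_t,S)$ of $a_\lambda$.
- Their prices are $11+f$, where the numbers $f$ are distinct multiples of $2^{-t}$ in $[0,1]$, starting with $0$.

We claim that, once block $(t,x)$ and all earlier bidders are satisfied, the cells of this wave are loaded. If $t\ge1$, the homes of their pairs then have price at least $10$, and the lots of the input cells have price at least $19$. A loaded lot receives no further bid until the wave of which its cell is an input.

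We prove this by induction over the blocks.

**Step 1: the first part of a block.** Let $\lambda=(t+1,x+k,k)$ be the successor of $(t,x,k)$. In the wave of $\lambda$, the inputs numbered above $k$ come from waves earlier than $(t,x)$. They are therefore loaded, with price $11$.

For $z_\lambda$, the best value is $0$, at $X_\lambda$, and the second-best value is $-1$. It claims $X_\lambda$ at price $5$.

For $a_\lambda$ and $b_\lambda$, the home has value $0$ and $X_\lambda$ has value $-1$. No other lot has value above $-1$. Each claims its home at price $5$.

After this part, every exit of a pair of wave $(t,x)$ has price $5$.

**Step 2: waves with $t=0$.** The carrier claims $X_\lambda$ at price $5$. The bidders $a_\lambda$ and $b_\lambda$ then see values $-3$ and $-4$ there, and $-6$ at their exits. They take $X_\lambda$ at prices $12$ and $11$, respectively. Each time it is outbid, the carrier moves to $Z$. Thus $\lambda$ is loaded.

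**Step 3: the choices made in a wave with $t\ge1$.** Write $z_k,a_k,b_k,X_k$ for the bidders and lot of cell $(t,x,k)$. Call the pair of $\mu_k$ the $k$th *old pair*. Four kinds of bids occur.

- *A trigger* sees value at least $-2$ at its target, and at most $-10$ elsewhere. It bids at least $24$ on its target.
- *An outbid member of an old pair* sees value $-6$ at its exit. The lot of its own cell has value at most $-7$. All other lots have value at most $-10$; for its home and its own wave's reference lot, this follows from the induction claim. It bids at least $10$ on its exit.
- *An outbid $a_k$ or $b_k$* sees value $-1$ at $X_k$. Let the reference lot have price $11+f$. Its value is $-3-f$ for $a_k$ and $-3-f-2^{-t}$ for $b_k$. Both exceed $-5$, whereas all remaining lots have value at most $-5$. So $a_k$ bids $11+f$ on $X_k$, and $b_k$ bids $11+f+2^{-t}$.
- *An outbid $z_k$* sees value at least $-2$ at $X_{\mu_{k+1}}$, and at most $-5$ elsewhere. It bids at least $19$ on $X_{\mu_{k+1}}$.

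These statements hold by induction over the bids. Indeed, for each lot other than $Z$, the bidders sent there have total demand equal to its supply. Their bids exceed the prices of all claims present before the first trigger. So, as long as one of them is unsatisfied, one of those earlier claims remains and sets the price. For the reference lot, this remains so until the third trigger bids.

Every bid is thus filled completely, from unclaimed supply and earlier claims only. No tie occurs.

**Step 4: the order of the bids.** Let *layer $k$* consist of the $k$th old pair and, if $k\le m$, the bidders $z_k,a_k,b_k$. The latter three are listed in block $(t-1,x-k)$, and the old pair is listed no later than that block.

Hence all bidders of later layers precede $z_k,a_k,b_k$. All layers precede the triggers. Within each pair, $a$ precedes $b$. The least-index rule therefore gives the following.

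**(i)** After each bid on $X_{\mu_k}$ with $k\le m$, bidder $a_k$ bids for exactly what the old $a$-bidder lost. Then $b_k$ bids for exactly what the old $b$-bidder lost. A zero quantity means no bid. This happens before $X_{\mu_k}$ receives another bid.

**(ii)** Whatever $a_k$ or $b_k$ takes from $z_k$ is passed to $X_{\mu_{k+1}}$ in a single bid. It works through all later layers before $a_k$ or $b_k$ bids again.

Represent the successive bids on each lot $X_{\mu_k}$ or $X_k$ by consecutive intervals starting at $0$, with lengths equal to their quantities. A bid on a loaded lot then takes the part of the list that lies over its interval.

Since $m+1\ge t-1$, the list on the reference lot is based on $\mathcal P^{t-1}_{t-1}$. Let $11+f(I)$ be the price of its interval $I$. Let $11+f_*$ be the price of its last claim.

Consider a bid on $X_k$ whose interval starts at $y$. By (ii), the quantity $y$ has passed through all later layers. The first $\varphi_t$ of it went into the unclaimed supply of $X_m$. So the reference lot has lost $\max\{0,y-\varphi_t\}$. Consequently, the number $f$ in Step 3 is
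$$f=f(I)\quad\text{if } y\in I',\ I\in\mathcal P^{t-1}_{t-1};\qquad f=f_*\quad\text{if } y\ge u_t. \tag{3}$$

**Step 5: the new lists.** The first trigger bids on $X_{\mu_1}$ for $[0,u_t)$, the single interval of $\mathcal P^t_0$. We follow its effect by induction on $k$.

Let $k<t$, and suppose the bids on $X_{\mu_k}$ are the intervals of $\mathcal P^t_{k-1}$. The old list is based on $\mathcal P^{t-1}_k$. Write $I=I_a\cup I_b$ for an interval of $\mathcal P^{t-1}_{k-1}$ and its two parts.

The shift $\varphi_t$ is shorter than every old claim. So the bid $I'$ takes all of $I_b$ from the old $b$-bidder, and everything else from the old $a$-bidder. The quantities are $|I_b'|$ and $|I_a'|$.

By (i), the bids on $X_k$ are exactly the intervals of $\mathcal P^t_k$, made by the bidders named by their labels. By (ii), these intervals are also the bids on $X_{\mu_{k+1}}$. They start in different intervals of $\mathcal P^t_{t-1}$, and distinct numbers $f(I)$ differ by at least $2^{1-t}$. By (3), their prices are strictly increasing.

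Now let $k\ge t$, and suppose the bids on $X_{\mu_k}$ refine $\mathcal P^t_{t-1}$. The old list is based on $\mathcal P^{t-1}_{t-1}$. For $I$ in that partition, the bids within $I'$ take $|I'|-\varphi_t$ from the owner of $I$, and $\varphi_t$ from its partner.

By (3), all the resulting bids of $a_k$ have price $11+f(I)$. All those of $b_k$ have price $11+f(I)+2^{-t}$. Sorted by price, they divide $I'$ into an $a$-part followed by a $b$-part, with the lengths prescribed for $\mathcal P^t_t$. The bids on $X_k$ refine those on $X_{\mu_k}$, so for $k<m$ the hypothesis passes to the next layer.

The second trigger takes the remaining interval $[u_t,S)$, which belongs to the old $a$-bidder in every layer $k\le m$. Each $a_k$ thus adds a last claim of size $\varphi_t$ at price $11+f_*$. This exceeds all its pair's other prices. The third trigger takes the last $\varphi_t$ of the reference lot.

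All cells of the wave are now loaded. By Step 3, their homes have been taken entirely at prices at least $10$. The input lots have been taken entirely at prices at least $19$. This proves the induction claim.

At the end of the run, cell $(n,2n^2,n)$ is loaded. Its lot has $2^n+1$ claims at distinct prices, and each required a bid. ∎

In Theorems 3 and 4, the weights are integers with $O(n)$ binary digits, and the costs are dyadic rationals with $O(n)$ binary digits. Thus no bound polynomial in $C/\varepsilon$ and the input length is possible.

Moreover, $V=O(n)$ in both theorems. So the exponent $V+1$ in Theorem 2 cannot be replaced by $o(V/\log V)$, even if the base is enlarged to $MNK$.

## 4 Examples

Two small examples show that the independence of the weights is lost without the HC rule, or with a different choice among equally good lots.

### 4.1 Bidding without the HC rule

Walsh and Dieci motivate their method with a $2\times2$ problem whose weights are twin primes:
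$$d=(A,\,B+2),\qquad s=(B,\,A+2).$$
Take $\varepsilon=1$, $c_{12}=c_{21}=-1$ and $c_{11}=c_{22}=-2$. Let both bidders bid in the first iteration. Both prices become $2$, and bidder 2 holds all of lot 1 with deficit $2$.

Bidder 2 still prefers lot 1. Without the HC rule, each of its bids takes two units from its own claim. The price does not move until $\lceil B/2\rceil$ such bids have been made. With the rule, the entire run has three iterations.

### 4.2 Bidding with ties broken by index

Keep the HC rule, but replace (T2) by choosing the best lot of least index. For an integer $Q\ge1$, take
$$\varepsilon=1,\qquad d=(Q+1,\,Q),\qquad s=(Q,\,Q,\,1),\qquad c=\begin{pmatrix}0&1&-5\\0&2&-5\end{pmatrix}.$$

Let bidder 1 bid, and then bidder 2. They take lots 2 and 1, respectively, and the prices become $(1,2,0)$. Bidder 1 is now indifferent between lots 1 and 2, and takes one unit of lot 1 from bidder 2. Bidder 2 then takes one unit of lot 2 from bidder 1.

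This exchange repeats at constant prices until the original claim on lot 1 is gone. The run has at least $2Q$ bids, although the costs are fixed integers.

## 5 Conclusions

With the HC rule and ties broken by (T1) and (T2), the work of the general auction is controlled by the number of distinct prices it produces. Real weights cannot lengthen a run beyond this. When weights and costs are both finely graded, however, claim lists can store exponentially many prices and use them to produce more.

Rounding the costs to multiples of $\varepsilon$ prevents this, and changes the error guarantee only from $L\varepsilon$ to $2L\varepsilon$. Starting with a coarse step size is no safeguard, since Theorem 4 already applies at $\varepsilon=C/5$.

Our upper bounds hold for every order of bidding, while the lower bounds concern two natural orders. We have not determined whether some other order is polynomial for all real data without rounding. We also do not know whether the exponent $1/4$ for sequential bidding can be raised to $1$.

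## References

1. D. P. Bertsekas and D. A. Castañón, The auction algorithm for the transportation problem, *Ann. Oper. Res.* 20 (1989), 67–96.
2. D. P. Bertsekas and D. A. Castañón, A generic auction algorithm for the minimum cost network flow problem, *Comput. Optim. Appl.* 2 (1993).
3. D. P. Bertsekas and J. Eckstein, Dual coordinate step methods for linear network flow problems, *Math. Programming* 42 (1988), 203–243.
4. J. Blanchet, A. Jambulapati, C. Kent and A. Sidford, Towards optimal running times for optimal transport, arXiv:1810.07717.
5. J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, Bipartite matching in nearly-linear time on moderately dense graphs, arXiv:2009.01802.
6. B. C. Dean, M. X. Goemans and N. Immorlica, Finite termination of "augmenting path" algorithms in the presence of irrational problem data, *ESA 2006*, Lecture Notes in Comput. Sci. 4168.
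7. A. V. Goldberg and R. E. Tarjan, Finding minimum-cost circulations by successive approximation, *Math. Oper. Res.* 15 (1990), 430–466.
8. C. Konrad, K. K. Naidu, A. Walton and Y. Wang, On the Assadi–Liu–Tarjan auction algorithm for bipartite matching: simplification, alternative analysis, and hard instance, arXiv:2607.07439.
9. N. Lahn, S. Raghvendra and K. Zhang, A push-relabel based additive approximation for optimal transport, arXiv:2203.03732.
10. Q. Mérigot and B. Thibert, Optimal transport: discretization and algorithms, arXiv:2003.00855.
11. K. Quanrud, Approximating optimal transport with linear programs, arXiv:1810.05957.
12. J. D. Walsh III and L. Dieci, A real-valued auction algorithm for optimal transport, arXiv:1705.06379.
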